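\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\sd}{\mathrm{sd}}
\newcommand{\off}{\mathrm{off}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\PN}{\mathbb{P}_N}
\newcommand{\GN}{\mathbb{G}_N}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\tF}{\tilde F}

\title{On the Limited-Information Test of Fit in\\ High-Dimensional Exploratory Item Factor Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The fit of an item factor model is commonly assessed by comparing the limited-information statistic $M_2$ with a chi-square distribution. The theory behind this practice keeps the number of items $p$ fixed as the sample size $N$ grows. We let $N^{\kappa}\le p\le N^{1-\kappa}$, for an arbitrarily small $\kappa>0$, in the exploratory logistic model for binary items with a fixed positive number of normal factors. The item parameters lie in the compact support of a nondegenerate limiting distribution and are estimated by marginal maximum likelihood over a bounded set. We prove that the chi-square approximation holds \emph{if and only if} $p/N^{1/2}\to0$, and we obtain the limiting distribution of $M_2$ on both sides of this boundary. The failure comes from extra variance contributed by the latent factors, so no nonrandom Bartlett factor postpones it. We then construct a statistic that needs no large matrix inversion and is chi-square throughout the stated range. When $p/N^{1/2}\to\infty$, it detects a form of weak local dependence against which $M_2$ has only trivial power, even with exact critical values.
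\end{abstract}

\section{Introduction}

Responses to tests and questionnaires are usually discrete. Item factor analysis explains their dependence through a few latent factors that enter each response probability nonlinearly \citep{bock1981,reckase2009}. As in linear factor analysis, an exploratory study has to decide whether a given number of factors accounts for the data.

Several tests address this question. The likelihood ratio test against the saturated model involves all $2^p$ response patterns of $p$ binary items, and is usable only for short instruments. The likelihood ratio test of $k$ against $k+1$ factors is irregular even for fixed $p$ \citep{chen2020}. Limited-information tests avoid both difficulties by examining only low-order margins \citep{christoffersson1975,reiser1996}. Among them, the statistic $M_2$ of \citet{mj2005} has become the standard. It uses the univariate and bivariate margins, has a chi-square limit for fixed $p$, and underlies a widely used index of approximate fit \citep{mj2014}.

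Instruments with a hundred or more items are now common, and chi-square approximations can break down when the dimension grows with the sample size $N$ \citep{jiang2013}. For normal linear factor analysis, \citet{he2021} showed that the likelihood ratio test requires exactly $p=o(N^{1/2})$, and that the Bartlett correction relaxes this to $p=o(N^{2/3})$. Their theorems concern a model without factors and a fully specified covariance matrix. They anticipated a similar failure in exploratory item factor analysis and left it open. For that model, high-dimensional theory is available for estimation by joint and by marginal maximum likelihood \citep{chen2019,cui2026}. We know of no corresponding result for $M_2$. How many items can the test handle, and what should be done for longer instruments?

This paper answers both questions for the logistic model with a fixed number of normal factors, bounded item parameters and $N^\kappa\le p\le N^{1-\kappa}$. All item parameters are estimated. We show that the necessary and sufficient condition is again $p=o(N^{1/2})$, but for a different reason. The residual variances of binary items depend on the respondent's factors. All $p(p-1)/2$ squared residuals therefore move together with the factor values that happen to be sampled. This inflates the variance of $M_2$ and leaves its center intact. Identifying the responsible term leads to a test that is valid over the whole range of $p$, and to a comparison of power.

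Section \ref{sec:review} describes the model and the statistic, and Section \ref{sec:main} states the results. Section \ref{sec:disc} discusses their use and their limits. All proofs are in the appendix.

\section{Limited-Information Test under High Dimensions}

\subsection{Limited-information test for exploratory item factor analysis}\label{sec:review}

Let $(X_i,F_i)$, $i=1,\ldots,N$, be independent copies of $(X,F)$, where $X\in\{0,1\}^p$ is observed and $F\sim\cN(0,I_k)$ is latent. Given $F$, the items are independent, and item $j$ equals one with probability
\begin{equation}\label{eq:model}
\pi_j(F)=\{1+\exp(-\mu_j-\lambda_j^\top F)\}^{-1}.
\end{equation}
Write $\gamma_j=(\mu_j,\lambda_j^\top)^\top$ and $\gamma=(\gamma_1,\ldots,\gamma_p)$. Let $\Lambda$ be the matrix with rows $\lambda_j^\top$, and let $P_\gamma$ be the law of $X$. No pattern is imposed on $\Lambda$. We also put
\[
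v_j(F)=v(F;\gamma_j)=\pi_j(F)\{1-\pi_j(F)\},\qquad D_{jl}=\E\{v_j(F)v_l(F)\}.
\]

Let $\hat\gamma$ be the marginal maximum likelihood estimator; a hat on any other quantity denotes evaluation at $\hat\gamma$. Consider the vector of all $X_j$ and $X_jX_l$, $j<l$. Let $e$ be its sample mean minus its model mean, and let $\Xi$ be its model covariance matrix. Let the columns of $\Delta_c$ be a basis for the orthogonal complement of the columns of the Jacobian of its model mean. The statistic of \citet{mj2005} is
\begin{equation}\label{eq:M2}
M_2=N\,\hat e^\top\hat\Delta_c(\hat\Delta_c^\top\hat\Xi\hat\Delta_c)^{-1}\hat\Delta_c^\top\hat e .
\end{equation}
It does not depend on the rotation of the factors. For fixed $p$, under regularity conditions,
\[
M_2\xrightarrow{D}\chi^2_f,\qquad f=\{(p-k)^2-p-k\}/2 .
\]
These are also the degrees of freedom of the likelihood ratio test in linear factor analysis.

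\subsection{Main results}\label{sec:main}

We use the following conditions as $N\to\infty$.

\medskip\noindent\textbf{Condition C1.} The number of factors $k\ge1$ is fixed, and $N^\kappa\le p\le N^{1-\kappa}$ for some fixed $\kappa>0$.

\medskip\noindent\textbf{Condition C2.} The empirical distribution of $\gamma_1,\ldots,\gamma_p$ converges weakly to a distribution $G$ whose support is compact and contains every $\gamma_j$. The matrix $\int\lambda\lambda^\top dG$ is positive definite.

\medskip\noindent\textbf{Condition C3.} The estimator $\hat\gamma$ maximizes $\prod_iP_{\gamma'}(X_i)$ over $\{\gamma':\max_j\|\gamma'_j\|\le B\}$, where $B$ is fixed and the support of $G$ lies in the open ball of radius $B$.

\medskip
Condition C2 holds almost surely if the items are drawn independently from such a $G$, which may be discrete or continuous. We do not assume that the Jacobian has the usual rank; this follows from C2. Let $\chi^2_f(\alpha)$ and $z_\alpha$ be the upper $\alpha$-quantiles of $\chi^2_f$ and $\cN(0,1)$, and let $\Phi$ be the standard normal distribution function.

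\begin{theorem}\label{thm1}
Assume model \eqref{eq:model} and Conditions C1--C3.
\begin{enumerate}
\item[(i)] $\sup_{\alpha\in(0,1)}|\Pr\{M_2>\chi^2_f(\alpha)\}-\alpha|\to0$ if and only if $p/N^{1/2}\to0$.
\item[(ii)] If $p/N^{1/2}\not\to0$, there is no nonrandom sequence $c_N>0$ for which\\ $\sup_{\alpha\in(0,1)}|\Pr\{c_NM_2>\chi^2_f(\alpha)\}-\alpha|\to0$.
\end{enumerate}
\end{theorem}

In part (ii), $c_N$ may depend on the true parameters. The extension from $N^{1/2}$ to $N^{2/3}$ that a Bartlett factor gives in the linear model thus has no counterpart here.

To describe what happens beyond the boundary, define
\[
w(z)=\iint\frac{v(z;g)\,v(z;g')}{\E\{v(F;g)\,v(F;g')\}}\,dG(g)\,dG(g'),\qquad z\in\mathbb R^k .
\]
This is the average variance of a standardized product of two residuals for a respondent with factor value $z$. Let $\psi(F)$ be the residual of $w(F)$ after least squares projection on the polynomials in $F$ of degree at most two, and let $\tau^2=\E\{\psi(F)^2\}$.

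\begin{theorem}\label{thm2}
Under model \eqref{eq:model} and Conditions C1--C3, $\tau^2>0$ and
\[
\frac{M_2-f}{(2f+\tau^2f^2/N)^{1/2}}\xrightarrow{D}\cN(0,1).
\]
In particular, if $p^2/N\to c\in[0,\infty]$, the type I error at nominal level $\alpha$ tends to
\begin{equation}\label{eq:size}
1-\Phi\{z_\alpha(1+c\tau^2/4)^{-1/2}\}.
\end{equation}
\end{theorem}

For $c=\infty$ the limit is $1/2$ at every nominal level. The projection in $\tau^2$ is the effect of estimation. The fitted model adapts to the sample mean and covariance of the unobserved $F_i$, which removes the linear and quadratic parts of $w$. Since $w$ is bounded and not constant, something always remains.

\medskip\noindent\textbf{Numerical Example 1.} \emph{Let $k=1$, $\mu_j=0$ and $\lambda_j=2$ for all $j$. Then $w(z)$ is proportional to $\cosh^{-4}z$. Numerical integration gives $\E\{w(F)^2\}\approx1.583$ and $\E\{F^2w(F)\}\approx0.232$, so $\tau^2\approx0.583-0.768^2/2\approx0.29$. At level $0.05$, the limit \eqref{eq:size} is about $0.056$, $0.105$ and $0.20$ for $c=1$, $10$ and $40$. With $N=1000$, these ratios correspond to about $32$, $100$ and $200$ items. The rates are limiting values, not simulation results.}

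\medskip
The proof traces the extra variance to the terms of \eqref{eq:M2} in which a respondent is paired with himself or herself. This suggests a statistic without such terms. Define the posterior residual products
\[
\hat Y_{i,jl}=\E_{\hat\gamma}\big[\{X_{ij}-\hat\pi_j(F)\}\{X_{il}-\hat\pi_l(F)\}\mid X=X_i\big],
\]
and let
\begin{equation}\label{eq:Mstar}
M^*=f+\sum_{j<l}\frac{(\sum_i\hat Y_{i,jl})^2-\sum_i\hat Y_{i,jl}^2}{N\hat D_{jl}} .
\end{equation}
The expectations use the posterior distributions already computed in the EM algorithm. Unlike \eqref{eq:M2}, the formula requires no inversion of an $f\times f$ matrix.

\begin{theorem}\label{thm3}
Under model \eqref{eq:model} and Conditions C1--C3,
\[
\sup_{\alpha\in(0,1)}|\Pr\{M^*>\chi^2_f(\alpha)\}-\alpha|\to0 .
\]
If moreover $p/N^{1/2}\to0$, then $M^*-M_2=o_P(f^{1/2})$.
\end{theorem}

The two tests therefore agree where $M_2$ is valid. Beyond the boundary one could keep $M_2$ and adjust its critical value, but this sacrifices power. To show this, put $\epsilon_j=X_j-\pi_j(F)$ and fix $\beta>0$. Split the first $2\lfloor p/2\rfloor$ items into pairs uniformly at random, once for the whole sample. Then multiply the joint density of $(X,F)$ by
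\begin{equation}\label{eq:alt}
\prod_{\text{pairs }\{j,l\}}\big\{1+\beta(ND_{jl})^{-1/2}\epsilon_j\epsilon_l\big\}.
\end{equation}
The law of $F$ and the item response functions are unchanged. Each paired item now has a residual covariance of order $N^{-1/2}$ with one unknown partner. Power is averaged over the pairing.

\begin{theorem}\label{thm4}
Assume Conditions C1--C3 and the alternative \eqref{eq:alt}.
\begin{enumerate}
\item[(i)] The test that rejects when $M^*>\chi^2_f(\alpha)$ has power tending to $1-\Phi(z_\alpha-\beta^2/2)$.
\item[(ii)] The test that compares $M_2$ with its exact upper $\alpha$-quantile under $P_\gamma$ has power
\[
1-\Phi\big[z_\alpha-\tfrac12\beta^2\{1+\tau^2p^2/(4N)\}^{-1/2}\big]+o(1),
\]
which tends to $\alpha$ if $p/N^{1/2}\to\infty$.
\item[(iii)] No sequence of tests of $P_\gamma$ against \eqref{eq:alt} has both error probabilities tending to zero.
\end{enumerate}
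\end{theorem}

By (i) and (iii), $M^*$ detects this kind of dependence at the best possible rate.

\begin{remark}
Related ideas appear in other problems. Diagonal terms inflate the variance of Pearson's statistic in sparse tables \citep{haberman1988}, and were removed by \citet{zelterman1987} there and by \citet{chenqin2010} in tests of means. Residual products for a single pair of items underlie the index of \citet{yen1984}; see also the score tests of \citet{liu2012}. High-dimensional asymptotics for marginal maximum likelihood were developed by \citet{cui2026}. We prove the particular expansions that we need in Lemma \ref{lm:mml}. The contribution here is the analysis of the overall test, whose weight matrix and constraints are both estimated.
\end{remark}

\section{Discussions}\label{sec:disc}

Under Conditions C1--C3, the usual $M_2$ test needs a sample size of larger order than $p^2$. For $M^*$, a sample size of $p^{1+\varepsilon}$ is enough for any fixed $\varepsilon>0$. The size of the distortion also depends on the items. By Theorem \ref{thm2}, the asymptotic variance of $M_2$ exceeds its nominal value by the factor $1+\tau^2f/(2N)$, which can be evaluated from the fitted item parameters.

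\citet{he2021} found in simulations that their boundaries persisted for discrete data. Those data had no factors. Without factors $w$ is constant, so the effect found here cannot appear in such an experiment.

Our results are asymptotic, and we have not examined their finite-sample accuracy by simulation. They do not cover ordinal items, other links, a growing number of factors, or $p$ outside the range in C1. The constant $\tau^2$ is derived for marginal maximum likelihood and may differ for other estimators. Finally, $M^*$ is aimed at residual dependence between items. We make no claim that it dominates $M_2$ against other departures, such as misspecified response functions.

\appendix
\begin{center}\Large\bf Appendix\end{center}

\section{Proofs}

Sections \ref{pf1}--\ref{pf4} prove the four theorems. They rely on five lemmas, which are proved independently in Section \ref{lemmas}.

\paragraph{Notation.} Positive constants $c,C$ do not depend on $N$. The Euclidean and operator norms are $\|\cdot\|$, the Frobenius norm is $\|\cdot\|_F$, and the nuclear norm is $\|\cdot\|_*$. Arrays of item parameters are normed as vectors. The map $\off$ sets the diagonal of a matrix to zero. We write $\xi\prec a$, or $\xi=O_\prec(a)$, if $\|\xi\|=O_P(N^\varepsilon a)$ for every $\varepsilon>0$. A quantity is \emph{negligible} if it is $O_P(N^{-b})$ for every $b$. Let $\PN$ be the sample average, $\GN=N^{1/2}(\PN-\E)$, $\tF=(1,F^\top)^\top$, and
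\[
n=\binom p2,\quad \rho=(p/N)^{1/2},\quad \rho_1=N^{-1/2}+\rho^2,\quad \sigma_N=p+p^2N^{-1/2},\quad r_N=(\log N)^{2/3}.
\]
By C1, $\rho$ and $1/p$ are bounded by negative powers of $N$. Also $e^{Cr_N}\prec1$, and $\Pr(\|F\|>r_N)$ is negligible. Bounded item parameters give $v_j(z)\ge ce^{-C\|z\|}$ and $c\le D_{jl}\le1$. Sums over $j,l$ without a stated range are over $j<l$. We rotate $\hat\gamma$ as in Lemma \ref{lm:mml}(c), so that $\Delta=\hat\gamma-\gamma$ satisfies $\max_j\|\Delta_j\|\prec N^{-1/2}$ and $\|\Delta\|\prec\rho$.

\paragraph{Residual products.} Let $\epsilon_i=X_i-\pi(F_i)$, $Y_i=\off(\epsilon_i\epsilon_i^\top)$ and $y_i=(Y_{i,jl}D_{jl}^{-1/2})_{j<l}$. Given $F$, the residuals are independent, centered and bounded. Hence $y$ has centered orthonormal coordinates. By Burkholder's inequality, every moment of $b^\top y$ is bounded uniformly over unit vectors $b$. Put
\[
R=N^{-1/2}\sum_iY_i,\qquad \bar D_{jl}=\PN Y_{jl}^2,\qquad u_{jl}=R_{jl}^2-\bar D_{jl},\qquad
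U=\sum\frac{u_{jl}}{D_{jl}}=\frac1N\sum_{i\ne i'}y_i^\top y_{i'} .
\]
The $u_{jl}$ are centered and uncorrelated, with bounded variances. It follows that
\begin{equation}\label{eq:weights}
\sum(\hat D_{jl}-D_{jl})D_{jl}^{-2}u_{jl}\prec p\rho,\qquad \sum(\hat D_{jl}^{-1}-D_{jl}^{-1})u_{jl}\prec p\rho .
\end{equation}
Indeed, in a Taylor expansion in $\Delta$ the coefficient vector of the linear term has norm $O_P(p)$, and the remainder is $O_\prec(p^2/N)$.

We use the matrix Bernstein inequality \citep{tropp2012} in the following form, obtained by truncation. Let $A_i$ be independent copies of a matrix $A$ whose dimensions are polynomial in $N$. If all moments of $\|A\|/a$ are bounded and $\|\E AA^\top\|+\|\E A^\top A\|\le b^2$, then
\begin{equation}\label{eq:bern}
\|\GN A\|\prec b+aN^{-1/2}.
\end{equation}
Write $Y/D$ for the entrywise quotient. It has norm at most $Cp$, and $\E(Y/D)^2$ is diagonal with entries at most $Cp$. Applying \eqref{eq:bern} to $Y/D$ and to $\epsilon\epsilon^\top$ gives
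\begin{equation}\label{eq:opnorm}
\|R/D\|\prec p^{1/2},\qquad \|R\|_F\prec p,\qquad \|\PN\epsilon\epsilon^\top\|\prec1 .
\end{equation}

\paragraph{Expanded parameters.} As in parameter expansion \citep{liu1998}, we free the mean and covariance of the factors. Let $t(F)$ collect the orthonormal polynomials $F_a$, $(F_a^2-1)/\sqrt2$ and $F_aF_b$, $a<b$, in the coordinates of $F$. Let $\eta=(\delta,\nu)$, where the $p\times(k+1)$ array $\delta$ satisfies $\Lambda^\top\delta=0$. Model $\eta$ has item parameters $\gamma+\delta$, response functions $\pi^\delta$, and factor density proportional to $\exp\{\nu^\top t(z)-\|z\|^2/2\}$. Its law of $X$ is $P_\eta$, and $\eta=0$ is the truth. The complete-data score in a unit direction $u=(u_1,\ldots,u_p,u_\nu)$ is
\[
s_u=\sum_j\{X_j-\pi_j^\delta(F)\}u_j^\top\tF+u_\nu^\top\{t(F)-\E_\nu t\},\qquad \|\nabla_Fs_u\|\le Cp^{1/2}\|\tF\| .
\]
At $\eta=0$ the observed score is $S_u=\E(s_u\mid X)$. We write $s$ and $S$ for the score vectors.

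\subsection{Proof of Theorem \ref{thm1}}\label{pf1}

We deduce the result from Theorem \ref{thm2}. The suprema in the statement are Kolmogorov distances from $\chi^2_f$. In this distance, $\chi^2_f$ approaches $\cN(f,2f)$, and $c_NM_2$ approaches $\cN\{c_Nf,c_N^2(2f+\tau^2f^2/N)\}$. The two normal laws approach each other if and only if
\[
(c_N-1)f^{1/2}\to0\qquad\text{and}\qquad c_N^2\{1+\tau^2f/(2N)\}\to1 .
\]
Since $\tau^2>0$, these conditions force $f/N\to0$. Conversely, if $f/N\to0$ they hold with $c_N=1$. \qed

\subsection{Proof of Theorem \ref{thm2}}\label{pf2}

We show that $\tau>0$ and
\begin{equation}\label{eq:rep}
M_2-f=U+n\,\PN\psi(F)+o_P(\sigma_N).
\end{equation}
The theorem then follows from Lemma \ref{lm:clt}, because $n/f\to1$.

\paragraph{Step 1. A variational formula.}
Let $\cV$ be the space of polynomials $h(x)=b^\top x+x^\top Hx/2$, with $H$ symmetric and of zero diagonal. We center $h$ when we regard it as an element of $L_2$. Put
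\[
a(h)=\nabla_\gamma\E_\gamma h=\big(\E[\partial_jh(\pi)\,v_j\tF]\big)_{j\le p},\qquad \cH=\{h\in\cV:a(h)=0\},
\]
where $\pi=\pi(F)$. Thus $\cH$ consists of the polynomials uncorrelated with all scores. By Lemma \ref{lm:jac} its dimension is $f$. Formula \eqref{eq:M2} says that
\begin{equation}\label{eq:var}
M_2=\max_{h\in\hat\cH}\big\{2N^{1/2}(\PN h-\E_{\hat\gamma}h)-\widehat{\var}\,h\big\}.
\end{equation}
The three terms of $h(X)=h(\pi)+\nabla h(\pi)^\top\epsilon+\epsilon^\top H\epsilon/2$ are uncorrelated. Hence
\begin{equation}\label{eq:dec}
\var\,h=L(h,h)+\sum D_{jl}H_{jl}^2,\qquad L(g,h)=\cov\{g(\pi),h(\pi)\}+\sum_j\E\{v_j\,\partial_jg(\pi)\,\partial_jh(\pi)\}.
\end{equation}
Define $[h]=L(h,h)^{1/2}+\|H\|$, so that $[h]\le C\sd(h)$. There is a $z$ with $\|z\|\le1$ and $\|\nabla h\{\pi(z)\}\|\le C[h]$. Therefore, on $[0,1]^p$,
\begin{equation}\label{eq:sup}
\|\nabla h(x)\|\le Cp^{1/2}[h],\qquad |h(x)-\E h|\le Cp[h].
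\end{equation}
Use the lower bound on $v_j$ when $\|F\|\le r_N$, and \eqref{eq:sup} otherwise. For each fixed $q$ this gives, uniformly in $h$,
\begin{equation}\label{eq:grad}
\E\{\|\tF\|^q\|\nabla h(\pi)\|^2\}\prec[h]^2 .
\end{equation}

\paragraph{Step 2. The statistic at the true parameter.}
Let $\cY$ be the span of the coordinates of $y$. Let $\Pi_\cH$ and $\Pi_\cY$ be the orthogonal projections in the $L_2$ space of $Z=(X,F)$. Take $\cS$ from Lemma \ref{lm:rank}(a). The conditions $b=0$ and $H\cS=0$ define a subspace of $\cV$ of codimension $O_\prec(p)$, on which $L(h,h)/\var\,h$ is negligible. Elsewhere this ratio is at most one. Hence $\sum_rL(h_r,h_r)\prec p$ for an orthonormal basis $(h_r)$ of $\cH$. By \eqref{eq:dec}, the Hilbert--Schmidt norm satisfies
\begin{equation}\label{eq:HS}
\|\Pi_\cH-\Pi_\cY\|_{\rm HS}^2=n-f+2\sum_rL(h_r,h_r)\prec p .
\end{equation}

Let $h^*=\sum_r(\GN h_r)h_r$, with matrix $H^*$, and let $y^*=(\GN y)^\top y$. Expectations applied to these random functions refer to a new copy of $Z$. Their squared $L_2$ distance is
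\[
L(h^*,h^*)+\sum D_{jl}(H^*_{jl}-R_{jl}/D_{jl})^2,
\]
and its mean over samples is \eqref{eq:HS}. With \eqref{eq:opnorm} we obtain
\begin{equation}\label{eq:hstar}
\|H^*-R/D\|_F\prec p^{1/2},\qquad [h^*]\prec p^{1/2},\qquad \|H^*\|_F\prec p .
\end{equation}

Let $K$ be the kernel of $\Pi_\cH-\Pi_\cY$. Then $\var\,h^*-\var\,y^*=N^{-1}\sum_{i,i'}K(Z_i,Z_{i'})$. By \eqref{eq:HS}, the terms with $i\ne i'$ contribute $O_\prec(p^{1/2})$. Next, $K(Z,Z)$ has mean $f-n$. It is the difference of the squared norms of the two functions that represent evaluation at $Z$ in $\cH$ and in $\cY$. Both norms are at most $Cp$, by \eqref{eq:sup} and $\|y\|\le Cp$. The mean squared distance between the two functions is \eqref{eq:HS}. So $\E K(Z,Z)^2\prec p^3$, and
\begin{equation}\label{eq:oracle}
\var\,h^*=f+U+\sum(\bar D_{jl}-D_{jl})/D_{jl}+O_\prec(p^{1/2}+p\rho).
\end{equation}

\paragraph{Step 3. Substituting the estimator.}
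Each of $\pi_j$, $v_j$ and $v_j^{1/2}$ changes by at most $C\|\Delta_j\|\|\tF\|$ when $\gamma$ is replaced by $\hat\gamma$. In particular $\|\hat\pi-\pi\|\prec\rho\|\tF\|$. Also
\[
\nabla h(\hat\pi)=\nabla h(\pi)+H(\hat\pi-\pi),\qquad h(\hat\pi)=h(\pi)+\nabla h(\pi)^\top(\hat\pi-\pi)+\tfrac12(\hat\pi-\pi)^\top H(\hat\pi-\pi).
\]
Together with \eqref{eq:grad}, these identities give, uniformly over $g,h\in\cV$,
\begin{equation}\label{eq:pert}
\hat L(g,h)-L(g,h)\prec\rho[g][h],\qquad \hat a(h)-a(h)-\mathcal C(h)\Delta\prec N^{-1/2}[h].
\end{equation}
Here $\mathcal C(h)$ has blocks $H_{jl}\E(v_jv_l\tF\tF^\top)$, and $\|\mathcal C(h)\|\le C\|H\|$. Consequently $\widehat{\var}\,h/\var\,h\to1$ uniformly, and $\hat a(h)-a(h)\prec\rho[h]$. The last bound holds along the whole segment from $\gamma$ to $\hat\gamma$.

Take $m$ and $J$ from Lemma \ref{lm:jac}, and let $J^+$ be the pseudo-inverse. The nonrandom matrix $\Sigma=\cov\{J^+m(X)\}$ has trace at most $Cp$. The functional $h\mapsto\GN h-\cov(h^*,h)$ vanishes on $\cH$, so it equals $a(h)^\top\omega$ for some $\omega$ in the range of $J^\top$. Applying it to the coordinates of $J^+m$ gives $\omega=\GN\{(I-\Pi_\cH)J^+m\}$. Thus $\E\|\omega\|^2\le\tr\,\Sigma\le Cp$.

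On $\hat\cH$, the objective in \eqref{eq:var} equals $\Psi(h)=2\cov(h^*,h)+2e_0(h)-\widehat{\var}\,h$, where
\[
e_0(h)=\{a(h)-\hat a(h)\}^\top\omega-N^{1/2}\{\E_{\hat\gamma}h-\E_\gamma h-\hat a(h)^\top\Delta\}.
\]
On all of $\cV$ we have $e_0(h)\prec(p^{1/2}\rho+N^{1/2}\rho^2)[h]=2p^{1/2}\rho[h]$. Moreover $\Psi(h^*+g)=\Psi(h^*)+2e_1(g)-\widehat{\var}\,g$, where, by \eqref{eq:dec}, \eqref{eq:hstar} and \eqref{eq:pert},
\[
e_1(g)=e_0(g)+\cov(h^*,g)-\widehat{\cov}(h^*,g)\prec p^{1/2}\rho\,\sd(g).
\]
Let $d$ be the distance from $h^*$ to $\hat\cH$ under $\widehat{\cov}$. Maximizing over all $g$ bounds $M_2$ from above, and taking the nearest point of $\hat\cH$ bounds it from below. Hence
\[
M_2=\Psi(h^*)+O_\prec(p\rho^2+d^2)=\var\,h^*-\sum(\hat D_{jl}-D_{jl})H_{jl}^{*2}+O_\prec(p\rho+d^2).
\]
By \eqref{eq:hstar}, replacing $H^*$ by $R/D$ in the sum costs $O_\prec(N^{-1/2}p^{3/2})=O_\prec(p\rho)$. Write $R_{jl}^2=D_{jl}+(\bar D_{jl}-D_{jl})+u_{jl}$. The middle term contributes $O_\prec(p^2/N)$, and the last is covered by \eqref{eq:weights}. With \eqref{eq:oracle} we get
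\begin{equation}\label{eq:plug}
M_2-f=U+\sum(\bar D_{jl}-\hat D_{jl})/D_{jl}+O_\prec(p^{1/2}+p\rho+d^2).
\end{equation}

\paragraph{Step 4. The estimated constraints.}
We prove the two bounds
\begin{equation}\label{eq:d}
d^2\prec p,\qquad d^2\prec p\rho^2+p^2\rho^4 .
\end{equation}
The first gives $d^2=o_P(\sigma_N)$ when $p\ge N^{3/5}$, and the second gives it when $p\le N^{3/5}$.

\emph{First bound.} Let $q$, with matrix $Q$, be the component of $h^*$ orthogonal to $\hat\cH$ under $\widehat{\cov}$. As in Step 3, $\widehat{\cov}(q,h)=\hat a(h)^\top\omega'$ with $\omega'=\widehat{\cov}(q,\hat J^+m)$, so $\|\omega'\|\le Cp^{1/2}d$. Taking $h=x_jx_l$ and using \eqref{eq:dec} at $\hat\gamma$ yields
\[
\hat D_{jl}Q_{jl}=\E(g_j\hat\pi_l+g_l\hat\pi_j),\qquad g_j=\hat v_j\{\tF^\top\omega'_j-\partial_jq(\hat\pi)\}-\tfrac12\{q(\hat\pi)-\E q(\hat\pi)\}\hat\pi_j ,
\]
where $\E\|g\|^2\le Cpd^2$. By Lemma \ref{lm:rank}(a), the matrix $(\hat D_{jl}Q_{jl})$ is the off-diagonal part of a matrix of rank $O_\prec(1)$, up to a negligible multiple of $d$. Its Frobenius norm is at most $Cd$. By Lemma \ref{lm:rank}(b), its nuclear norm is $O_\prec(d)$. Therefore
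\[
d^2=\hat L(q,h^*)+\sum\hat D_{jl}Q_{jl}H^*_{jl}\prec d\,[h^*]\prec d\,p^{1/2}.
\]

\emph{Second bound.} Let $\xi=\hat a(h^*)$. Since $a(h^*)=0$, we have $\xi\prec p^{1/2}\rho$. The polynomial $h^*-\xi^\top\hat J^+m$ lies in $\hat\cH$, and $\hat J^+-J^+\prec N^{-1/2}$ by Lemma \ref{lm:jac}. Hence $d^2\prec\xi^\top\Sigma\xi+p\rho^4$. By \eqref{eq:pert} and Lemma \ref{lm:mml}(c),
\[
\xi=\mathcal C(h^*)\PN\varphi+O_\prec(\rho+p^{1/2}\rho^2).
\]
As $\tr\,\Sigma\le Cp$, it suffices to show that $\E\{b^\top\mathcal C(h^*)\PN\varphi\}^2\prec\rho^2$ uniformly over nonrandom unit vectors $b$.

This variable equals $N^{-3/2}\sum_{i,i'}\zeta(X_i)^\top\varphi(X_{i'})$, where $\zeta=\sum_rh_r\,\mathcal C(h_r)b$. Since $\|\mathcal C(h)\|\le C\sd(h)$, we have $\|\cov\,\zeta\|\le C$, and $\|\zeta\|\le Cp$ by \eqref{eq:sup}. The terms with $i\ne i'$ contribute a second moment of at most $2N^{-1}\tr(\cov\,\zeta\,\cov\,\varphi)\le C\rho^2$. The coordinates of $\zeta$ lie in $\cH$ and those of $\varphi$ are scores, so $\E(\zeta^\top\varphi)=0$. The terms with $i=i'$ therefore contribute at most $N^{-2}\E(\|\zeta\|^2\|\varphi\|^2)$. This is $O_\prec(\rho^4)$ by H\"older's inequality, and \eqref{eq:d} is proved.

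\paragraph{Step 5. The remaining sum.}
Let $w_p=n^{-1}\sum v_jv_l/D_{jl}$. By C2, $w_p\to w$ pointwise and boundedly. Given $F$, the variable $\|y\|^2$ has mean $nw_p(F)$. Its conditional variance is at most $Cp^3$, because each item changes it by at most $Cp$. So
\[
\sum(\bar D_{jl}-D_{jl})/D_{jl}=n\,\PN(w_p-1)+O_P(p\rho).
\]
The value $\hat D_{jl}$ is unaffected by an affine change of the factors, so it can be computed in model $\hat\eta$. A Taylor expansion and Lemma \ref{lm:mml}(a) give
\[
\sum(\hat D_{jl}-D_{jl})/D_{jl}=n\,\E(w_pt)^\top\hat\nu+b^\top\hat\delta+O_\prec(p^2/N),
\]
with $b$ nonrandom and $\|b\|\le Cp^{3/2}$. By Lemma \ref{lm:mml}(b), the right side is $n\,\E(w_pt)^\top\PN t+O_\prec(p^{3/2}\rho_1)$, and $p^{3/2}\rho_1=\rho\,\sigma_N$. The centered function $w_p-1-\E(w_pt)^\top t$ converges to $\psi$ in $L_2$. Substitution in \eqref{eq:plug} proves \eqref{eq:rep}.

\paragraph{Step 6. Positivity of $\tau$.}
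The function $w$ is bounded and continuous, with $\E w(F)=1$. If $\tau=0$, it is a polynomial and hence identically one. By Fubini's theorem there is a direction $b$ with $G(\lambda\ne0,\lambda^\top b=0)=0$. Dominated convergence gives $w(rb)\to G(\lambda=0)^2$ as $r\to\infty$. This limit is less than one by C2, a contradiction. \qed

\subsection{Proof of Theorem \ref{thm3}}\label{pf3}

In view of \eqref{eq:rep} and Lemma \ref{lm:clt}, it suffices to prove
\begin{equation}\label{eq:rep2}
M^*-f=U+o_P(p).
\end{equation}
Let $Y_i(\eta)$ be the matrix of posterior residual products in model $\eta$, with zero diagonal. Then $\hat Y_i=Y_i(\hat\eta)$ and $\bar Y_i:=Y_i(0)=\E(Y_i\mid X_i)$. Put $\langle A,A'\rangle=\sum A_{jl}A'_{jl}/D_{jl}$ and
\[
U(\eta)=\frac1N\sum_{i\ne i'}\langle Y_i(\eta),Y_{i'}(\eta)\rangle,\qquad W_0=N^{1/2}\PN(\bar Y-Y),\qquad W_1=N^{1/2}\PN(\hat Y-\bar Y).
\]

\paragraph{Step 1. Known parameters.}
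The gradient of $Y$ in $F$ has Frobenius norm at most $Cp$. So \eqref{eq:BL} gives $\E\|\bar Y-Y\|_F^2\le Cp$, and $\|W_0\|_F\prec p^{1/2}$. Let $\Gamma=\cov\{\E(y\mid X)\}$. The kernel of $U(0)$ is a conditional expectation of the kernel of $U$. Their mean squared difference is therefore $n-\tr\,\Gamma^2\le2\tr(I-\Gamma)\le Cp$. Both kernels are degenerate, so $U(0)=U+O_P(p^{1/2})$.

\paragraph{Step 2. Scores are nearly orthogonal to $\cY$.}
Fix a unit direction $u$. Let $g(F)=(u_j^\top\tF)_{j\le p}$, $V=\mathrm{diag}(v_j)$ and $b(F)=(\Lambda^\top V\Lambda)^{-1}\Lambda^\top Vg$. Both $b$ and its gradient are bounded by $Cp^{-1/2}e^{C\|F\|}$. Consider
\[
\chi=s_u-b^\top\Lambda^\top\epsilon=(g-\Lambda b)^\top\epsilon+u_\nu^\top t .
\]
Since $\Lambda^\top V(g-\Lambda b)=0$, differentiating $\epsilon$ contributes nothing to $\nabla_F\chi$, which therefore has bounded moments. By \eqref{eq:BL}, $\chi-\E(\chi\mid X)$ has $L_2$ norm $O(p^{-1/2})$.

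The log posterior density has gradient $\Lambda^\top\epsilon-F$. Integration by parts gives $\E(b^\top\Lambda^\top\epsilon\mid X)=\E(b^\top F-\mathrm{div}\,b\mid X)$, whose $L_2$ norm is also $O(p^{-1/2})$. Thus $S_u$ is within $O(p^{-1/2})$ of $\chi$, and $\chi$ is orthogonal to $\cY$. Bessel's inequality yields
\begin{equation}\label{eq:orth}
\|\E(YS_u)\|_F\le Cp^{-1/2}.
\end{equation}

\paragraph{Step 3. The effect of estimation.}
Let $q_i(\eta)$ and $Q_i(\eta)$ be the mean and second moment matrix of $\pi^\delta(z)-\pi(F_i)$ when $z$ is drawn from the posterior given $X_i$ in model $\eta$. Then
\begin{equation}\label{eq:Yeta}
Y_i(\eta)=Y_i+\off\{Q_i(\eta)-\epsilon_iq_i(\eta)^\top-q_i(\eta)\epsilon_i^\top\}.
\end{equation}
We have $\|\pi^\delta(z)-\pi(F_i)\|\le Cp^{1/2}\|z-F_i\|+C\|\delta\|(1+\|z\|)$. The first two derivatives of $\pi^\delta(z)$ in unit directions of $\delta$ have norm at most $C(1+\|z\|)^2$. Differentiating the posterior brings in centered scores and second derivatives of the complete-data log-likelihood. By Lemma \ref{lm:post}, the first two derivatives of $q_i$ and $Q_i$ in unit directions are therefore $O_\prec(1)$. This holds in the Euclidean and Frobenius norms, uniformly in $i$ and on the segment from $0$ to $\hat\eta$.

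Let $\dot Y_i$ be the derivative of $Y_i(\eta)$ at zero, regarded as a linear map into matrices with the Frobenius norm. The Taylor remainders of $q_i$ and $Q_i$ are $O_\prec(\rho^2)$. By \eqref{eq:Yeta} and the last bound in \eqref{eq:opnorm},
\[
\|W_1-N^{1/2}(\PN\dot Y)\hat\eta\|_F\prec N^{1/2}\rho^2=p^{1/2}\rho .
\]
The matrix $\dot Yu$ is the posterior mean of the derivative of the residual product, plus $\cov(Y,s_u\mid X)$. By \eqref{eq:BL}, $\|\dot Y\|\le Cp^{1/2}\E(e^{C\|F\|}\mid X)$, so \eqref{eq:bern} gives $\|\GN\dot Y\|\prec p^{1/2}$. Differentiating $\E_\eta Y(\eta)=0$ gives $\E\dot Yu=-\E(YS_u)$. Using \eqref{eq:orth} and $\hat\eta\prec\rho$, we conclude that $\|W_1\|_F\prec p^{1/2}\rho+1$.

Let $\cS'$ be the sum of the subspaces that Lemma \ref{lm:rank}(a) assigns to $\gamma$ and $\gamma+\hat\delta$. By Lemma \ref{lm:post}, for $\eta\in\{0,\hat\eta\}$ all $q_i(\eta)$ and all columns of $Q_i(\eta)$ lie in $\cS'$ up to negligible errors. By \eqref{eq:Yeta}, $W_1$ is then negligibly far from the off-diagonal part of a matrix of rank $O_\prec(1)$. Lemma \ref{lm:rank}(b) gives $\|W_1\|_*\prec p^{1/2}\rho+1$. Now
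\[
U(\hat\eta)-U(0)=\langle2R+2W_0+W_1,W_1\rangle-\PN\langle\hat Y+\bar Y,\hat Y-\bar Y\rangle .
\]
The first term is $O_\prec(p\rho+p^{1/2})$, because $|\langle R,W_1\rangle|\le\|R/D\|\,\|W_1\|_*$.

For the second term, \eqref{eq:Yeta} gives $\|\bar Y_i-Y_i\|_F\prec p^{1/2}$ and $\|\hat Y_i-\bar Y_i\|_F\prec p^{1/2}\rho$. Also $\|Y_i\|_F\le p$ and $\|Q_i(\hat\eta)-Q_i(0)\|_F\prec\rho$. Hence, with $\zeta_i=(Y_i/D)\epsilon_i$,
\[
\PN\langle\hat Y+\bar Y,\hat Y-\bar Y\rangle=-\frac2N\sum_i\zeta_i^\top\{q_i(\hat\eta)-q_i(0)\}+O_\prec(p\rho).
\]
By conditional independence, $\E\zeta\zeta^\top$ has diagonal entries $O(p^2)$ and other entries $O(1)$. Since $\|\zeta\|^2\le Cp^3$, \eqref{eq:bern} gives $\|\PN\zeta\zeta^\top\|\prec p^2$. The projections of the $\zeta_i$ on $\cS'$ thus have average squared norm $O_\prec(p^2)$. By the Cauchy--Schwarz inequality, the last display is $O_\prec(p\rho)$. So $U(\hat\eta)=U+o_P(p)$.

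\paragraph{Step 4. Estimated weights.}
Let $\hat u_{jl}=N^{-1}\sum_{i\ne i'}\hat Y_{i,jl}\hat Y_{i',jl}$. The bounds on $W_0+W_1$ and $\hat Y_i-Y_i$ give $\sum|\hat u_{jl}-u_{jl}|\prec p^{3/2}$. Together with \eqref{eq:weights}, this yields
\[
M^*-f-U(\hat\eta)=\sum(\hat D_{jl}^{-1}-D_{jl}^{-1})\hat u_{jl}\prec p\rho ,
\]
which proves \eqref{eq:rep2}. \qed

\subsection{Proof of Theorem \ref{thm4}}\label{pf4}

Let $\mathcal L$ and $\mathcal L'$ be the products \eqref{eq:alt} for two pairings with $m_0$ pairs in common. The union of the pairings is a disjoint union of alternating cycles. Given $F$, the null mean of $\mathcal L\mathcal L'$ factors over these cycles. Within a cycle, only the empty product and the product over all edges have nonzero mean. A cycle with $2r$ edges thus contributes at most $1+(C/N)^r$, and
\[
\{\E(\mathcal L\mathcal L')\}^N\le\exp(Cm_0+Cp/N).
\]
For independent uniform pairings of $2p'$ items,
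\[
\E\binom{m_0}{r}=\binom{p'}{r}\prod_{i=0}^{r-1}(2p'-1-2i)^{-1}\le\frac1{r!}.
\]
So $\E e^{Cm_0}$ is bounded. The likelihood ratio of the complete sample, averaged over pairings, therefore has a bounded second moment, and the alternative is contiguous to the null. This proves (iii). It also shows that \eqref{eq:rep} and \eqref{eq:rep2} hold under the alternative.

Now condition on the pairing. We have $\E(\mathcal L-1)^2\le(1+C/N)^{p/2}-1\to0$. By the Cauchy--Schwarz inequality, under the alternative $y$ has second moment matrix $I+o(1)$ in operator norm, and $b^\top y$ has bounded moments for unit $b$. The mean $\bar y$ of $y$ equals $\beta N^{-1/2}$ on the pairs and zero elsewhere. Consequently
\[
U=\frac1N\sum_{i\ne i'}(y_i-\bar y)^\top(y_{i'}-\bar y)+\frac{\beta^2p}2+O_P(p^{1/2}).
\]
The law of $F$ is unchanged, and Lemma \ref{lm:clt} applies along every sequence of pairings. Since $(2f)^{1/2}/p\to1$, (i) follows from \eqref{eq:rep2}. By Theorem \ref{thm2}, the exact null quantile of $M_2$ is $f+\{z_\alpha+o(1)\}(2f+\tau^2f^2/N)^{1/2}$. Part (ii) then follows from \eqref{eq:rep}. \qed

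\subsection{Lemmas}\label{lemmas}

\begin{lemma}\label{lm:post}
There is $c_0>0$ such that, for large $N$, $\|\eta\|\le c_0$, every $x$ and smooth $g$,
\begin{equation}\label{eq:BL}
\var_\eta\{g(F)\mid x\}\le Cp^{-1}\E_\eta\{e^{C\|F\|}\|\nabla g(F)\|^2\mid x\}.
\end{equation}
The following hold uniformly over $i\le N$ and $\|\eta\|\le c_0$. The posterior given $X_i$ has negligible mass outside $\{\|z\|\le r_N\}$, and
\[
\E_\eta(e^{C\|F\|}\mid X_i)\prec1,\qquad F_i-\E_\eta(F\mid X_i)\prec p^{-1/2}.
\]
For each fixed $q$, uniformly over $g$ with $\|\nabla g\|\le C\|\tF\|^2$, the posterior $L_q$ norm of $g-\E_\eta(g\mid X_i)$ is $O_\prec(p^{-1/2})$. In particular, that of $s_u-\E_\eta(s_u\mid X_i)$ is $O_\prec(1)$.
\end{lemma}

\begin{proof}
The posterior density is $e^{-\mathcal U}$, where $\nabla^2\mathcal U(z)\succeq(1/2+cpe^{-C\|z\|})I$ by C2. The inequality of \citet{bl1976}, $\var\,g\le\E\{\nabla g^\top(\nabla^2\mathcal U)^{-1}\nabla g\}$, gives \eqref{eq:BL}. The curvature bound also makes the posterior uniformly sub-Gaussian about its mode.

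The variable $\E(e^{\|F\|^2/4}\mid X_i)$ has bounded mean. With probability tending to one it is at most $N^2$ for all $i$. On this event all posterior means and modes at $\eta=0$ have norm at most $C(\log N)^{1/2}$. Passing to model $\eta$ changes $\nabla\mathcal U$ at the old mode by at most $C(p\log N)^{1/2}$. The curvature within unit distance of that mode is at least $p^{1-o(1)}$, so the mode moves by less than one. The tail bound and the exponential moment bound follow.

By \eqref{eq:BL}, the posterior standard deviation of $F$ is $O_\prec(p^{-1/2})$. For log-concave laws, each central $L_q$ norm is at most a constant times the standard deviation. The mean value theorem then gives the claims about $g$ and $s_u$.

The same facts show that all moments of $p^{1/2}\{F_i-\E(F\mid X_i)\}$ are bounded, so its maximum over $i$ is $O_\prec(1)$. Finally, the derivative of $\E_\eta(F\mid X_i)$ in direction $u$ is $\cov_\eta(F,s_u\mid X_i)\prec p^{-1/2}$.
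\end{proof}

\begin{lemma}\label{lm:mml}
With probability tending to one, an affine change of the factors turns the fitted model into a model $\hat\eta=(\hat\delta,\hat\nu)$, and the following hold.
\begin{enumerate}
\item[(a)] $\max_j\|\hat\delta_j\|+\|\hat\nu\|\prec N^{-1/2}$.
\item[(b)] $b^\top\hat\eta\prec\|b\|\rho_1$ for nonrandom $b$, and $\hat\nu-\PN t(F)\prec p^{-1/2}\rho_1$.
\item[(c)] After a rotation, $\Delta=\hat\gamma-\gamma$ satisfies $\max_j\|\Delta_j\|\prec N^{-1/2}$ and $\Delta-\PN\varphi\prec\rho_1$. The coordinates of $\varphi(X)$ are nonrandom linear combinations of the scores $\nabla_\gamma\log P_\gamma(X)$, and all moments of $p^{-1/2}\|\varphi\|$ are bounded.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1. Hellinger distance.} Let $\mathsf h(\gamma')^2=\sum_x\{P_{\gamma'}(x)^{1/2}-P_\gamma(x)^{1/2}\}^2$. We use a standard covering argument \citep[cf.][]{wong1995}. On the set in C3, every posterior is sub-Gaussian about a mode of norm at most $Bp$. So $\log P_{\gamma'}(x)$ is Lipschitz in $\gamma'$ with a constant polynomial in $p$. A grid of at most $\exp(Cp\log N)$ points therefore approximates all these functions uniformly within $1/N$.

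Apply Markov's inequality to the square root of the likelihood ratio. A grid point $\gamma'$ has log-likelihood ratio at least $-1$ with probability at most $\exp\{1/2-N\mathsf h(\gamma')^2/2\}$. A union bound gives $\mathsf h(\hat\gamma)\prec\rho$.

In Steps 2 and 3, $\gamma'=(\mu',\Lambda')$ is any nonrandom sequence in the set in C3 with $\mathsf h(\gamma')\to0$. We show that it corresponds to a model $\eta$ with $\|\eta\|\le C\mathsf h(\gamma')$. As the sequence is arbitrary, this gives $\hat\eta\prec\rho$.

\emph{Step 2. Alignment.} Write
\[
\mu'+\Lambda'z=\mu+\Lambda(a+Az)+\delta'\tilde z,\qquad \Lambda^\top\delta'=0,\qquad \tilde z=(1,z^\top)^\top .
\]
By C2, $a$ and $A$ are bounded. We claim that $\delta'$ is bounded too. Choose $r$ with $\Pr(\|F\|\le r)\ge3/4$. Let $\ell(\xi)$ be the Bernoulli log-likelihood of one observation $X$ at the logit vector $\xi$, and put
\[
T=\sup_{\|z\|\le r}\ell(\mu'+\Lambda'z)-\sup_{\|z\|\le r}\ell(\mu+\Lambda z).
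\]
If $\xi$ and $\xi^0$ belong to the union of these two sets of logits, and $X$ is generated from $\xi^0$, then
\[
\ell(\xi)-\ell(\xi^0)\le\|\Pi(X-\E_{\xi^0}X)\|\,\|\xi-\xi^0\|-c\|\xi-\xi^0\|^2 .
\]
Here $\Pi$ projects on the span of $\mu,\mu',\Lambda,\Lambda'$, so the first norm is $O_P(1)$. On $\{\|F\|\le r\}$ it follows that $T\le O_P(1)$ under $\gamma$, and $T\ge c\|\delta'\tF\|^2-O_P(1)$ under $\gamma'$. If $\|\delta'\|\to\infty$ along a subsequence, then $\|\delta'\tF\|\to\infty$ in probability. This contradicts $\mathsf h(\gamma')\to0$ and proves the claim.

Let $\Theta(z)=\lim p^{-1}\Lambda^\top\pi(z)$. By C2 it is the gradient of a strictly convex function, and hence injective. The statistic $p^{-1}\Lambda^\top X$ equals $\Theta(F)+o_P(1)$ under $\gamma$, and $\Theta(a+AF)+o_P(1)$ under $\gamma'$. The two limiting laws agree along every convergent subsequence of $(a,A)$. So $a\to0$ and $AA^\top\to I$. Taking $a+AF$ as the new factor gives a model $\eta$ with $\nu\to0$ and $\|\delta\|=O(1)$.

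\emph{Step 3. A linear lower bound.} For a unit direction $u$ satisfying the constraint $\sum_j\lambda_ju_j^\top=0$, let
\[
\chi_u=\sum_j\frac{u_j^\top\tF}{v_j(F)}\,\epsilon_j+u_\nu^\top t(F),\qquad T_u=\E(\chi_u\mid X).
\]
Differentiating the $\epsilon_j$ in $F$ contributes $-\sum_j\lambda_ju_j^\top\tF=0$. So $\chi_u$ and $\nabla_F\chi_u$ have bounded moments under the truth. By \eqref{eq:BL}, $\E(\chi_u-T_u)^2\le C/p$. Also $\E(\chi_us_u)=1$, and hence $\E(T_uS_u)=1+O(p^{-1/2})$. Thus the information matrix $\mathcal I=\cov\,S$ satisfies $\mathcal I\succeq cI$.

Now take $u=\eta/\|\eta\|$. Monotonicity of the logistic function gives $\E_\eta\chi_u\ge c\|\eta\|$, and $\E_\eta\chi_u^2=O(1)$. The Kullback--Leibler divergence of the law of $(X,F)$ in model $\eta$ from the true law is bounded, which implies contiguity. Hence $\chi_u-T_u\to0$ in probability under both laws. The two laws of $T_u$ merge in total variation. Uniform integrability then gives $\E_\eta\chi_u\to0$, so $\eta\to0$.

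Let $\mathcal L$ be the likelihood ratio of $(X,F)$. Given $F$, its Bernoulli part has second moment at most $\exp(\|\delta\|^2\|\tF\|^2/4)$. For small $\eta$, therefore, $\E(\mathcal L-1)^2\le C\|\eta\|^2$. It follows that
\[
\E_\eta T_u=\E\{T_u(\mathcal L-1)\}=\E_\eta\chi_u+O(p^{-1/2}\|\eta\|)\ge c\|\eta\| .
\]
On the other hand, $\E T_u=0$ gives $\E_\eta T_u\le\mathsf h(\gamma')(2\E_\eta T_u^2+2\E T_u^2)^{1/2}\le C\mathsf h(\gamma')$.

\emph{Step 4. Likelihood equations.} Any small change of the item parameters and of $\nu$, with or without the constraint on $\delta$, gives a law in the family of C3. So the likelihood equations for $\nu$ and for every item hold at $\hat\eta$.

The second and third derivatives of the complete-data log-likelihood in unit directions are at most $C\|\tF\|^3$. Those of $\log P_\eta(X_i)$ are sums of posterior cumulants of these derivatives and of the scores, and the scores enter only after centering. By Lemma \ref{lm:post} they are $O_\prec(1)$ uniformly.

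By \eqref{eq:BL}, the Hessian of $\log P_\eta(X)$ at zero has operator norm at most $C\E(e^{C\|F\|}\mid X)$. Its sample average is therefore $-\mathcal I+O_P(\rho)$ in Frobenius norm. Taylor's formula gives
\begin{equation}\label{eq:lin}
\hat\eta=\mathcal I^{-1}\PN S+O_\prec(\rho^2),
\end{equation}
which implies the first part of (b).

For functions $g$ as in Lemma \ref{lm:post}, the same differentiation gives, uniformly,
\begin{equation}\label{eq:shift}
\E_{\hat\eta}(g\mid X_i)=\E(g\mid X_i)+\cov(g,s\mid X_i)\hat\eta+O_\prec(p^{-1/2}\rho^2)=\E(g\mid X_i)+O_\prec(N^{-1/2}).
\end{equation}
The likelihood equation for $\nu$ is $\E_{\hat\nu}t=\PN\E_{\hat\eta}(t\mid X)$, and $\E_{\hat\nu}t=\hat\nu+O(\|\hat\nu\|^2)$. By \eqref{eq:shift}, $\hat\nu\prec N^{-1/2}$. By \eqref{eq:BL}, $\PN\cov(t,s\mid X)$ is within $O_P\{(pN)^{-1/2}\}$ of its mean, which has norm $O(p^{-1/2})$. The first part of (b) and \eqref{eq:shift} now give
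\begin{equation}\label{eq:nu}
\hat\nu=\PN\E(t\mid X)+O_\prec(p^{-1/2}\rho_1).
\end{equation}
Since $\E\|t-\E(t\mid X)\|^2\le C/p$, this completes (b).

The equation for item $j$ is $\PN\E_{\hat\eta}\{(X_j-\pi_j^{\hat\delta})\tF\mid X\}=0$. Apply \eqref{eq:shift}, and note that $\max_j\|\PN\E(\epsilon_j\tF\mid X)\|\prec N^{-1/2}$. Uniformly in $j$, we obtain
\[
\PN\E\{(\pi_j^{\hat\delta}-\pi_j)\tF\mid X\}\prec N^{-1/2},
\]
with $\hat\delta$ held fixed inside the expectation. The inner product of the left side with $\hat\delta_j$ is at least $c\,\hat\delta_j^\top\PN\E(e^{-C\|F\|}\tF\tF^\top\mid X)\hat\delta_j$. This matrix does not depend on $j$ and has a positive definite limit, so (a) follows.

Finally, standardize the factors of model $\hat\eta$ with the symmetric square root of their covariance. This gives a rotation of $\hat\gamma$ with $\Delta=\hat\delta+\mathsf A\hat\nu+O_\prec(p^{1/2}/N)$, where $\mathsf A$ is nonrandom with bounded entries. Let $\varphi$ be the $\delta$-part of $\mathcal I^{-1}S$ plus $\mathsf A\E(t\mid X)$. The vector $\E(t\mid X)$ is the score for $\nu$, and every $P_\eta$ belongs to the original model. So $\varphi$ consists of scores. Also $\|\varphi\|\le Cp^{1/2}\E(\|\tF\|^2\mid X)$. Part (c) follows from (a), \eqref{eq:lin} and \eqref{eq:nu}.
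\end{proof}

\begin{lemma}\label{lm:rank}
(a) For any item parameters in the set in C3, there is a subspace $\cS\subset\mathbb R^p$ of dimension at most $(\log N)^C$ whose distance from $\pi(z)$ is negligible, uniformly over $\|z\|\le r_N$ and over the parameters.

(b) If $A$ has rank $r$, then $\|\off A\|_*\le4r^{1/2}\|\off A\|_F$.
\end{lemma}

\begin{proof}
(a) Each $\pi_j$ is analytic and bounded on $\{z\in\mathbb C^k:\|\mathrm{Im}\,z\|\le1/B\}$. Cover the ball of radius $r_N$ by $O(r_N^k)$ cubes of small fixed side. On each cube, the Taylor polynomial of $\pi$ of degree $\lceil\log^2N\rceil$ has negligible error. Let $\cS$ be the span of all the coefficient vectors.

(b) We use the usual decoupling identity. Let $\Pi$ be diagonal with independent Bernoulli$(1/2)$ entries. Then $\off A=4\E\{\Pi A(I-\Pi)\}$. Each matrix in this average has rank at most $r$ and Frobenius norm at most $\|\off A\|_F$.
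\end{proof}

\begin{lemma}\label{lm:jac}
Let $m(x)$ collect the $x_j$ and the $p^{-1/2}x_jx_l$, $j<l$, and let $J$ be the Jacobian of $\E_\gamma m(X)$. For large $p$, at every parameter $\gamma'$ with $\max_j\|\gamma'_j-\gamma_j\|\le c$, the matrix $J$ has rank $p(k+1)-k(k-1)/2$, and its nonzero singular values lie in $[c,C]$. Moreover, $\hat J^+-J^+\prec N^{-1/2}$.
\end{lemma}

\begin{proof}
For a direction $u$ with $u_j=(\alpha_j,b_j^\top)^\top$, put $g_j=v_j(\alpha_j+b_j^\top F)$. The entries of $Ju$ are $\E g_j$ and $p^{-1/2}\E(g_j\pi_l+g_l\pi_j)$. Hence $\|J\|\le C$ and $\|\hat J-J\|\le C\max_j\|\Delta_j\|$.

Let $\mathsf B$ have rows $b_j^\top$. The infinitesimal rotations, given by $\alpha=0$ and $\mathsf B=\Lambda\Omega$ with $\Omega$ skew-symmetric, lie in the kernel of $J$. Their orthogonal complement consists of the $u$ for which $\Lambda^\top\mathsf B$ is symmetric. We show that $\|Ju\|\ge c\|u\|$ for such $u$.

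Let $\bar g_j=g_j-v_j\E g_j/\E v_j$, $o_j=b_j^\top\lambda_j$ and $v_j'=v_j(1-2\pi_j)$. Gaussian integration by parts gives
\[
\E(\bar g_j\pi_l)=D_{jl}\,b_j^\top\lambda_l+\theta_{jl}\,o_j,\qquad \theta_{jl}=\E(v_j'\pi_l)-\E v_j'\,\E(v_j\pi_l)/\E v_j .
\]
Therefore
\[
e_{jl}:=D_{jl}(b_j^\top\lambda_l+b_l^\top\lambda_j)+\theta_{jl}o_j+\theta_{lj}o_l\qquad\text{satisfies}\qquad p^{-1}\sum_{j\ne l}e_{jl}^2\le C\|Ju\|^2 .
\]
Taking $l=j$ and $b_j=\lambda_j$ shows that $(D_{jj}+\theta_{jj})\|\lambda_j\|^2/\E v_j$ is the covariance of $\lambda_j^\top F$ and $\pi_j(F)$ under the normal law reweighted by $v_j$. Since the logistic function is strictly increasing, this covariance is at least $c\|\lambda_j\|^2$. So $D_{jj}+\theta_{jj}\ge c$, and by continuity this holds also when $\lambda_j=0$.

Fix a small $\iota>0$ and a maximal $\iota$-separated subset of the support of $G$. Group the items by the point of this subset nearest to their true parameters. By C2, each group has at least $c_\iota p$ items. If $\max_j\|\gamma_j'-\gamma_j\|\le\iota$, then within a group
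\[
e_{jl}=(D_{jj}+\theta_{jj})(o_j+o_l)+O(\iota)(\|b_j\|+\|b_l\|).
\]
In a group of $r$ items, $\sum_{j\ne l}(o_j+o_l)^2\ge2(r-2)\sum_jo_j^2$. Dividing by $r$ and summing over the groups gives $\sum_jo_j^2\le C_\iota\|Ju\|^2+C\iota^2\|\mathsf B\|_F^2$. Returning to the definition of $e_{jl}$ for all pairs, we find
\[
p^{-1}\|\mathsf B\Lambda^\top+\Lambda\mathsf B^\top\|_F^2\le C_\iota\|Ju\|^2+C\iota^2\|\mathsf B\|_F^2 .
\]
As $\Lambda^\top\mathsf B$ is symmetric, the left side equals $2p^{-1}(\|\mathsf B\Lambda^\top\|_F^2+\|\Lambda^\top\mathsf B\|_F^2)$, which is at least $c\|\mathsf B\|_F^2$. Choosing $\iota$ small gives $\|\mathsf B\|_F\le C\|Ju\|$. The bound $|\alpha_j|\le C(|\E g_j|+\|b_j\|)$ controls the remaining coordinates.

For matrices of equal rank, $\|\hat J^+-J^+\|\le3\|\hat J^+\|\,\|J^+\|\,\|\hat J-J\|$ \citep{wedin1973}. Lemma \ref{lm:mml}(c) then gives the last assertion.
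\end{proof}

\begin{lemma}\label{lm:clt}
Let $(y_i,\psi_i)\in\mathbb R^n\times\mathbb R$ be centered, independent and identically distributed, with $n\to\infty$ as $N\to\infty$. Suppose that $\|\cov\,y-I\|\to0$, that $\E\psi^2=\tau^2$, and that the fourth moments of $\psi$ and of $b^\top y$, $\|b\|=1$, are uniformly bounded. Then
\[
\Big(\frac{1}{N(2n)^{1/2}}\sum_{i\ne i'}y_i^\top y_{i'},\ \ N^{-1/2}\sum_i\psi_i\Big)\xrightarrow{D}\cN\{0,\mathrm{diag}(1,\tau^2)\}.
\]
\end{lemma}

\begin{proof}
We follow the martingale method of \citet{hall1984}. Let $V_i=\sum_{i'<i}y_{i'}$. A linear combination of the two statistics with coefficients $a_1,a_2$ is the sum of the martingale differences
\[
a_1(2/n)^{1/2}N^{-1}y_i^\top V_i+a_2N^{-1/2}\psi_i .
\]
We have $\E\|V_i\|^2=(i-1)n\{1+o(1)\}$ and $\var\|V_i\|^2\le C(in^2+i^2n)$. Hence $2(N^2n)^{-1}\sum_i\|V_i\|^2\to1$ in probability. Since $\|\E(y\psi)\|\le C$, the cross terms in the conditional variances sum to $O_P(n^{-1/2})$. The total conditional variance thus tends to $a_1^2+a_2^2\tau^2$. The fourth moments of the differences sum to $O(1/N)$. The martingale central limit theorem completes the proof.
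\end{proof}

\end{document}
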